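# A LIPSCHITZ INEQUALITY FOR BOUNDED MONOTONE MULTI-VALUED MAPPINGS AND A JORDAN DECOMPOSITION THEOREM IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two aims. First, we show that every maximal monotone mapping on $\mathbb R^n$ with bounded range is Lipschitz in the Hessian metric of a Lipschitz convex function. In the sense of distributions, the Hessian bounds the whole derivative, including its rotational part. The Lipschitz constant of the convex function is at most $3n$ times the bound of the mapping, the order $n$ is optimal, and there is no analogue in $\ell_2$. Second, we extend Jordan's decomposition theorem to $\mathbb R^n$: a bounded continuous mapping is a difference of two bounded monotone mappings if and only if its variation over power diagrams is finite. For measurable mappings this holds up to null sets, and it characterizes differences of Lipschitz convex functions. As an application, a constant-step iteration converges to a common fixed point, when one exists, of finitely many upper semicontinuous, compact-convex-valued pseudocontractive mappings on $\mathbb R^n$ with bounded displacement. The iteration uses a convex function and selections which depend on the mappings and are not explicit.

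**Keywords:** Monotone multi-valued mapping; Pseudocontractive multi-valued mapping; Relative Lipschitz condition; Jordan decomposition; Difference of convex functions; Common fixed point.

**2020 AMS Subject Classification:** 47H05, 47H10, 26B25, 26B30.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space. We write $CB(K)$ for the family of its nonempty closed bounded subsets, $CBC(K)$ for the convex ones, and $D$ for the Hausdorff metric. A multi-valued mapping $A$ is *monotone* if
$$\langle u-v,x-y\rangle\ge0\qquad\text{whenever } u\in Ax,\ v\in Ay.$$
A mapping $T:K\to CB(K)$ is *pseudocontractive* if $I-T$ is monotone, and *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$. Its fixed point set is $F(T)=\{x:x\in Tx\}$.

Woldeamanuel, Sangago and Zegeye [20] approximated a common fixed point of finitely many Lipschitz pseudocontractive mappings by an Ishikawa-type scheme whose steps are bounded away from zero. They pointed out that the points $u\in Tx$ and $v\in Ty$ used in one step cannot be assumed close, and they selected them so that
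$$\|u-v\|\le 2D(Tx,Ty)\le 2L\|x-y\|.\tag{1}$$

**Remark 1.1.** A Lipschitz pseudocontractive $T:K\to CB(K)$ is necessarily single-valued (compare Kenderov [12]). Indeed, let $u,v\in Tx$ and $z\in K$. Choose $u_t\in T(x+t(z-x))$ with $u_t\to u$ as $t\downarrow0$. Then $\langle u_t-v,z-x\rangle\le t\|z-x\|^2$, so $\langle u-v,z-x\rangle\le0$. By symmetry equality holds. Taking $z=u$ and $z=v$ gives $u=v$.

Thus a mapping such as $T=I-\partial\|\cdot\|$ needs a different kind of Lipschitz condition. In optimization, the Euclidean geometry is often replaced by that of a convex function. This leads to relative smoothness for gradients [4, 14], area convexity for skew linear mappings [18], and relative Lipschitzness for monotone mappings [7]. In those works the convex function is assumed to exist, or is constructed for a particular class of problems. We use the following differential form of the idea.

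A convex function $\varphi$ *controls* a locally bounded measurable mapping $m:\mathbb R^n\to\mathbb R^n$ if, in the sense of distributions,
$$2\,\partial_a\langle m,b\rangle\le\partial_a^2\varphi+\partial_b^2\varphi\qquad\forall a,b\in\mathbb R^n.\tag{2}$$
For smooth $m$ and $\varphi$, replacing $(a,b)$ by $(\pm ta,b/t)$ shows that (2) means
$$|\langle Dm\,a,b\rangle|\le\langle D^2\varphi\,a,a\rangle^{1/2}\langle D^2\varphi\,b,b\rangle^{1/2}.$$
For $\varphi=\frac L2\|\cdot\|^2$ this is the usual Lipschitz condition. For skew linear $m$ it is, up to a constant, Sherman's second-order criterion for area convexity [18]. It also allows jumps, since $\varphi$ always controls $\nabla\varphi$.

Monotonicity is a condition on the symmetric part of $Dm$, whereas (2) also bounds the skew part. The difference is visible in the plane.

**Example 1.1.** Let $J$ be the rotation by $\pi/2$, and let $m(x)=x+(\log\|x\|)Jx$ with $m(0)=0$. The symmetric part of $Dm$ has eigenvalues $1/2$ and $3/2$. So $m$ is monotone, and $\varphi=\|\cdot\|^2$ satisfies (2) for $b=\pm a$. But the skew part is unbounded near $0$, so no multiple of $\varphi$ controls $m$.

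This leads to the following question.

**Question:** Is every bounded monotone mapping, multi-valued or not, controlled by some convex function? Exactly which mappings are?

In Section 3 we answer the first part affirmatively in $\mathbb R^n$. We deduce a selection rule and a derivative-free inequality which take the place of (1).

In Section 4 we answer the second part for bounded mappings and Lipschitz convex functions. Up to null sets, the controlled mappings are the differences of bounded monotone mappings, and they are also the mappings for which certain Jordan-type sums are bounded. For gradients, this gives a criterion for being a difference of convex functions. The search for such criteria in several variables goes back to Aleksandrov [2] (see also [11]), and testing along convex curves is known to be insufficient [19].

Section 5 returns to common fixed points, and Section 6 treats the dependence on the dimension.

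## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $|E|$ for volume, and $B$ for the open unit ball of $\mathbb R^n$. We put $m_\varepsilon=m*\rho_\varepsilon$, where $\rho_\varepsilon$ is a standard mollifier. The class of smooth functions on $\mathbb R^n$ with everywhere positive definite Hessian is denoted by $\mathcal S$.

**Definition 2.1.** A convex function $\varphi$ *controls* a continuous matrix field $M$ if $2\langle Ma,b\rangle\le\partial_a^2\varphi+\partial_b^2\varphi$ in distributions for all $a,b$. For a symmetric matrix $H\ge0$ we put
$$[M]_H=\|H^{1/2}MH^{1/2}\|.$$

Control is a local property. A quadratic function with Hessian $H^{-1}$ controls $M$ on an open set if and only if $[M]_H\le1$ there.

**Lemma 2.1.** [8], [17, Chapter 12] *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. A monotone mapping with values in $C$ extends to a maximal monotone mapping with values in $C$. A maximal monotone mapping with bounded range is upper semicontinuous, has nonempty compact convex values at every point, and is single-valued almost everywhere. Conversely, an upper semicontinuous monotone mapping $\mathbb R^n\to CBC(\mathbb R^n)$ is maximal.*

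A maximal monotone $A$ with bounded range therefore determines a measurable mapping $m$ almost everywhere. We say that $\varphi$ *controls $A$* if it controls $m$.

**Lemma 2.2.** (Aleksandrov; see [10, Section 6.4]) *Let $\psi:\mathbb R^n\to\mathbb R$ be convex. For almost every $p$ there are a vector $x$ and a symmetric matrix $H\ge0$ such that*
$$\psi(p+k)=\psi(p)+\langle x,k\rangle+\tfrac12\langle Hk,k\rangle+o(\|k\|^2).\tag{3}$$

At such a point, $\nabla\psi_\varepsilon(p)\to x$ and $D^2\psi_\varepsilon(p)\to H$. This follows by integrating (3) against the derivatives of $\rho_\varepsilon$.

**Lemma 2.3.** *Let $M$ be a continuous matrix field on an open convex set. If a nonempty family of convex functions controlling $M$ has a finite supremum, then the supremum controls $M$.*

**Proof.** Fix $a,b$, and put $\mathcal L=\partial_a^2+\partial_b^2$ and $g=2\langle Ma,b\rangle$. If $u$ and $v$ control $M$, then $w=\delta\log(e^{u_\varepsilon/\delta}+e^{v_\varepsilon/\delta})$ satisfies
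$$\mathcal Lw\ge t\,\mathcal Lu_\varepsilon+(1-t)\,\mathcal Lv_\varepsilon\ge g_\varepsilon$$
for some function $t$ with values in $[0,1]$. Letting $\delta,\varepsilon\to0$ shows that $\max\{u,v\}$ controls $M$. By separability and the continuity of finite convex functions, the supremum of the family is an increasing limit of finite maxima. The inequality passes to this limit. ∎

## 3. Lipschitz inequalities for bounded monotone multi-valued mappings

We begin with a principle which turns an average bound for *all* convex functions into a pointwise bound for *one*. Its proof uses Perron's envelope method, as in [5], together with a passage to inverse Hessians of the kind used in [3].

**Proposition 3.1.** *Let $M$ be a bounded continuous matrix field on $\mathbb R^n$, and let $\Omega$ be a compact convex set with nonempty interior. Assume that*
$$\sup_{\psi\in\mathcal S}\frac1{|\Omega|}\int_\Omega[M(\nabla\psi(p))]_{D^2\psi(p)}\,dp<1.\tag{4}$$
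*Then $M$ is controlled by a convex $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi(0)=0$ and $\partial\varphi(\mathbb R^n)\subset\Omega$.*

**Proof.** Let $h$ be the support function of $\Omega$ and let $\Lambda=1+\sup\|M\|$. For $R\ge1$ put
$$h_R(x)=\max\{h(x),\tfrac\Lambda2\|x\|^2-R\}.$$
Let $\varphi^R$ be the supremum of all convex functions which control $M$ and lie below $h_R$. One such function is $\frac\Lambda2\|x\|^2-R$. Hence the Fenchel conjugate $\psi$ of $\varphi^R$ is finite everywhere. By Lemma 2.3, $\varphi^R$ controls $M$.

We claim that $\varphi^R(0)=0$. Since $h_R(0)=0$, suppose that $\varphi^R(0)<0$. Let $p\in\Omega$ be a point at which (3) holds. Then $p\in\partial\varphi^R(x)$, so
$$\varphi^R(x)\le\varphi^R(0)+\langle p,x\rangle<h(x)\le h_R(x).\tag{5}$$
We show that
$$[M(x)]_H\ge1.\tag{6}$$

Otherwise, choose $\eta>0$ with $[M(x)]_{H+2\eta I}<1$. Put $Q_1=(H+\eta I)^{-1}$ and $Q_2=(H+2\eta I)^{-1}$. For small $y$, (3) with $k=Q_1y$ gives
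$$\varphi^R(x+y)\ge\langle p+k,x+y\rangle-\psi(p+k)\ge\varphi^R(x)+\langle p,y\rangle+\tfrac12\langle Q_1y,y\rangle.\tag{7}$$
By (5) and continuity, there is a closed ball centred at $x$ on which (7) holds, $\varphi^R<h_R$, and $[M]_{H+2\eta I}\le1$. The function
$$P(x+y)=\varphi^R(x)+\delta+\langle p,y\rangle+\tfrac12\langle Q_2y,y\rangle$$
controls $M$ inside this ball. Since $Q_1-Q_2$ is positive definite, a small $\delta>0$ gives $P<\varphi^R$ near the boundary of the ball and $P\le h_R$ throughout it.

Replace $\varphi^R$ by $\max\{\varphi^R,P\}$ in the ball. The new function is convex, lies below $h_R$, and controls $M$ by Lemma 2.3. It exceeds $\varphi^R$ at $x$, which is impossible. This proves (6).

Thus (6) holds for almost every $p\in\Omega$. The functions $\psi_\varepsilon+\varepsilon\|\cdot\|^2$ belong to $\mathcal S$. By Lemma 2.2, the observation following it, and Fatou's lemma, their averages in (4) have lower limit at least $1$. This contradicts (4) and proves the claim.

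The functions $\varphi^R$ decrease as $R$ increases, and convexity gives $\varphi^R(x)\ge-\varphi^R(-x)\ge-h_1(-x)$. Hence they converge to a finite convex $\varphi$ which controls $M$, vanishes at $0$, and satisfies $\varphi\le h$.

Finally, if $p\in\partial\varphi(x)$, then $\varphi(x)+t\langle p,e\rangle\le h(x+te)$ for all $e$ and $t>0$. Letting $t\to\infty$ gives $\langle p,e\rangle\le h(e)$, so $p\in\Omega$. ∎

Now we prove the main theorem. Condition (4) comes from a volume comparison in the spirit of the Aleksandrov–Bakelman–Pucci estimate. Related Jacobian bounds for monotone mappings appear in [1].

**Theorem 3.1.** *Let $A$ be a maximal monotone mapping on $\mathbb R^n$ whose range lies in a compact convex set $C$. Then $A$ is controlled by a convex $\varphi:\mathbb R^n\to\mathbb R$ with*
$$\partial\varphi(\mathbb R^n)\subset3nC.$$

**Proof.** Let $m$ be the measurable mapping determined by $A$, and fix $\varepsilon>0$. The mapping $m_\varepsilon$ is smooth and monotone, has values in $C$, and has bounded derivative $M=Dm_\varepsilon$. Put $C'=C+\varepsilon\overline B$ and $\Omega=3nC'$.

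For $\psi\in\mathcal S$ define
$$G(p)=p+\tfrac32\,m_\varepsilon(\nabla\psi(p)).$$
If $p\ne q$, then $\langle G(p)-G(q),\nabla\psi(p)-\nabla\psi(q)\rangle>0$. So $G$ is injective. Moreover, $G(\Omega)\subset(3n+\frac32)C'$. The change of variables formula gives
$$\frac1{|\Omega|}\int_\Omega|\det DG|\le\Big(1+\frac1{2n}\Big)^n\le\sqrt e.\tag{8}$$

Write $H=D^2\psi$ and $Z=\frac32H^{1/2}M(\nabla\psi)H^{1/2}$. The matrix $DG$ is similar to $I+Z$. Monotonicity gives $Z+Z^{\mathsf T}\ge0$, so
$$(I+Z)^{\mathsf T}(I+Z)\ge I+Z^{\mathsf T}Z.$$
Taking determinants, we obtain $|\det DG|\ge(1+\|Z\|^2)^{1/2}$. By (8) and Jensen's inequality, the average of $\|Z\|$ over $\Omega$ is at most $\sqrt{e-1}$. Therefore the left side of (4) is at most $\frac23\sqrt{e-1}<1$.

By Proposition 3.1, $m_\varepsilon$ is controlled by a convex function which vanishes at $0$ and has subgradients in $3n(C+\varepsilon\overline B)$. As $\varepsilon\to0$, a subsequence of these functions converges locally uniformly, and $m_\varepsilon\to m$ in $L^1_{\rm loc}$. The limit has the required properties. ∎

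Applying Theorem 3.1 to an extension of $I-T$ given by Lemma 2.1, we obtain the following.

**Corollary 3.1.** *Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $T:K\to CB(K)$ be pseudocontractive. Then $I-T$ is controlled on the interior of $K$ by a convex function with Lipschitz constant at most $3n\operatorname{diam}K$.*

Next we remove the derivatives from (2).

**Lemma 3.1.** *There is an absolute constant $c_0$ with the following property. If a smooth convex $\varphi$ controls a smooth $m$ on $\mathbb R^n$, then for all $x,y,z$,*
$$|\langle m(y)-m(x),z-x\rangle|\le c_0\max_{\xi,\zeta\in\{x,y,z\}}\langle\nabla\varphi(\xi)-\nabla\varphi(\zeta),\xi-\zeta\rangle.$$

**Proof.** Denote the maximum by $\delta$, and put $a=y-x$ and $b=z-x$. Consider $\varphi$ and $(\langle m,a\rangle,\langle m,b\rangle)$ as functions of $(s,t)$ at the point $x+sa+tb$. This preserves control, so we may assume that $n=2$, $x=0$, $y=e_1$ and $z=e_2$. We must bound $\omega=m_2(e_1)-m_2(0)$.

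Subtract an affine function so that $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Then $0\le\varphi(e_i)\le\partial_i\varphi(e_i)\le\delta$. Hence $0\le\varphi\le\delta$ on the triangle with vertices $0,e_1,e_2$. Fix once and for all a closed disc $E$ in its interior. By convexity, $\nabla\varphi=O(\delta)$ on $E$. Also,
$$\langle\nabla\varphi(e_1),e_2-e_1\rangle\le\varphi(e_2)-\varphi(e_1)\le\langle\nabla\varphi(e_2),e_2-e_1\rangle,$$
and the outer terms differ by at most $\delta$. Thus $\nabla\varphi(e_1)=O(\delta)$.

Put $w(s,t)=m(s,t)-m(0)-\omega(-t,s)$. Integrating the cases $b=\pm a$ of (2) along segments gives
$$|\langle w(\xi)-w(\zeta),\xi-\zeta\rangle|\le\langle\nabla\varphi(\xi)-\nabla\varphi(\zeta),\xi-\zeta\rangle.\tag{9}$$
We have $w(0)=0$ and $w_2(e_1)=0$, and (9) gives $|w_1(e_1)|\le\delta$. For $\xi\in E$, apply (9) with $\zeta=0$ and $\zeta=e_1$. The vectors $\xi$ and $\xi-e_1$ are uniformly linearly independent on $E$, so $w=O(\delta)$ there.

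Finally, (2) with $a=\pm e_1$, $b=e_2$, and with the indices exchanged, gives $|\partial_1m_2-\partial_2m_1|\le\operatorname{div}\nabla\varphi$. By Green's theorem,
$$2|\omega||E|\le\int_E\operatorname{div}\nabla\varphi+\int_{\partial E}\|w\|\le\int_{\partial E}(\|\nabla\varphi\|+\|w\|)=O(\delta).\qquad∎$$

**Theorem 3.2.** *Let $A_1,\dots,A_N$ be maximal monotone mappings on $\mathbb R^n$ with ranges in $L\overline B$. There is a convex $\varphi$ with Lipschitz constant at most $12c_0nNL$ for which the following holds. Put*
$$f=\varphi+\tfrac12\|\cdot\|^2,\qquad X=(\partial f)^{-1},\qquad\Delta(p,q)=\langle p-q,X(p)-X(q)\rangle.$$
*Then there are selections $U_i(p)\in A_iX(p)$, $p\in\mathbb R^n$, such that for every $i$ and all $p_1,\dots,p_4$,*
$$|\langle U_i(p_1)-U_i(p_2),X(p_3)-X(p_4)\rangle|\le\tfrac12\max_{r,s}\Delta(p_r,p_s).\tag{10}$$

**Proof.** Let $m^i$ be the measurable mapping determined by $A_i$, and let $\varphi^i$ be given by Theorem 3.1. Put $\varphi=4c_0\sum_i\varphi^i$. The smooth function $f^\varepsilon=\varphi_\varepsilon+\frac12\|\cdot\|^2$ controls every $4c_0m^i_\varepsilon$.

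Let $X^\varepsilon=(\nabla f^\varepsilon)^{-1}$ and $U_i^\varepsilon=m^i_\varepsilon\circ X^\varepsilon$. Two applications of Lemma 3.1, both with base point $X^\varepsilon(p_2)$, give (10) for $X^\varepsilon$ and $U_i^\varepsilon$.

Since $f^\varepsilon\to f$ uniformly and these functions are $1$-strongly convex, $X^\varepsilon\to X$ pointwise. By Tychonoff's theorem, the sequence $(U_i^{1/k})_k$ has a cluster point $U_i$ for pointwise convergence, and (10) passes to it. The point $U_i^\varepsilon(p)$ lies in the closed convex hull of $A_i(X^\varepsilon(p)+\varepsilon\overline B)$. As $A_i$ is upper semicontinuous with compact convex values, $U_i(p)\in A_iX(p)$. ∎

**Remark 3.1.** The mapping $X=(I+\partial\varphi)^{-1}$ is onto and firmly nonexpansive, so
$$\|X(p)-X(q)\|^2\le\Delta(p,q)\le\|p-q\|^2.\tag{11}$$
If $X$ is a multiple of the identity, (10) forces $U_i$ to be Lipschitz in the usual sense. In general, the dual variable $p$ records which point of $A_iX(p)$ is to be selected.

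## 4. Decomposition results for mappings of finite variation

Let $x_1,\dots,x_k\in\mathbb R^n$ be distinct, let $t_1,\dots,t_k\in\mathbb R$, and put
$$\psi(p)=\max_i(\langle x_i,p\rangle-t_i),\qquad P_i=\{p\in B:\psi(p)=\langle x_i,p\rangle-t_i\}.\tag{12}$$
The cells $P_i$ form a *power diagram* of $B$. We consider only diagrams in which every cell has nonempty interior. For $m:\mathbb R^n\to\mathbb R^n$, define
$$\operatorname{Var}(m)=\sup\sum_{i<j}\mathcal H^{n-1}(P_i\cap P_j)\,\frac{|\langle m(x_i)-m(x_j),x_i-x_j\rangle|}{\|x_i-x_j\|},\tag{13}$$
where the supremum is over all such choices of points and numbers. For $n=1$ this is Jordan's total variation.

**Theorem 4.1.** *For a bounded measurable $m:\mathbb R^n\to\mathbb R^n$, the following are equivalent:*

*(i) $m$ agrees almost everywhere with a difference of two bounded monotone mappings $\mathbb R^n\to\mathbb R^n$;*

*(ii) $m$ is controlled by a Lipschitz convex function;*

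*(iii) $m$ agrees almost everywhere with a bounded mapping of finite variation.*

*If $m$ is continuous, "almost everywhere" can be replaced by "everywhere" in (i) and (iii).*

**Proof.** Theorem 3.1, applied to both monotone mappings, shows that (i) implies (ii).

Next we show that (i) implies (iii). For $\psi$ as in (12), the field $m\circ\nabla\psi$ is constant on the interior of each cell. The unit normal on $P_i\cap P_j$ pointing into $P_i$ is $(x_i-x_j)/\|x_i-x_j\|$. Hence the sum in (13) is the total variation of the measure $\operatorname{div}(m\circ\nabla\psi)$ on $B$. If $m$ is monotone, this measure is nonnegative, and the divergence theorem gives
$$\operatorname{Var}(m)\le n|B|\sup\|m\|.$$
Since $\operatorname{Var}$ is a seminorm, (iii) follows.

For the converses, consider the statement that some Lipschitz convex $\varphi$ satisfies
$$\pm\partial_a\langle m,a\rangle\le\partial_a^2\varphi\qquad\forall a\in\mathbb R^n.\tag{14}$$
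It follows from (ii), and it implies (i). Indeed, under (14) the mappings $\nabla\varphi_\varepsilon\pm m_\varepsilon$ are monotone and uniformly bounded. Let $(g,\tilde m)$ be a pointwise cluster point of $(\nabla\varphi_{1/k},m_{1/k})$. Then $g\pm\tilde m$ are monotone, and
$$\tilde m=\tfrac12(g+\tilde m)-\tfrac12(g-\tilde m).$$
Moreover $\tilde m=m$ at every Lebesgue point of $m$, hence everywhere if $m$ is continuous. This also gives the last assertion of the theorem.

It remains to derive (14) from $V:=\operatorname{Var}(m)<\infty$. Translating all the $x_i$ by the same vector does not change the cells, so $\operatorname{Var}(m_\varepsilon)\le V$. Fix $\varepsilon$ and let $S$ be the symmetric part of $Dm_\varepsilon$.

**Step 1.** Let $\psi\in\mathcal S$. Let $\psi^k$ be the maximum of its tangent affine functions at the first $k$ points of a dense sequence of distinct points of $B$. By strict convexity, all cells of $\psi^k$ have nonempty interior. Also $\nabla\psi^k\to\nabla\psi$ almost everywhere in $B$, so $m_\varepsilon\circ\nabla\psi^k\to m_\varepsilon\circ\nabla\psi$ in $L^1(B)$. Lower semicontinuity of the total variation of the divergence gives
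$$\int_B|\operatorname{tr}(S(\nabla\psi)D^2\psi)|\le V\qquad\forall\psi\in\mathcal S.\tag{15}$$

**Step 2.** We replace the trace by the operator norm. Fix $\psi\in\mathcal S$ and $\eta>0$, and write $H=D^2\psi$. There are finitely many disjoint closed cubes $E_j\subset B$, nonzero vectors $\xi_j$, and smooth functions $0\le\chi_j\le1$ supported in the interior of $E_j$, such that $H-\xi_j\xi_j^{\mathsf T}$ is positive definite on $E_j$ and
$$\sum_j\int\chi_j\,|\langle S(\nabla\psi)\xi_j,\xi_j\rangle|\ge\int_B[S(\nabla\psi)]_H-\eta.$$
To obtain them, fix $\theta<1$ close to $1$, and take small cubes which nearly fill $B$. At the centre of $E_j$ put $\xi_j=\theta H^{1/2}e$, where $e$ is a unit eigenvector of $H^{1/2}S(\nabla\psi)H^{1/2}$ for an eigenvalue of largest modulus. Uniform continuity gives both properties when the $\chi_j$ equal $1$ on most of each cube.

Define
$$\psi^\pm(p)=\psi(p)\pm\lambda^{-2}\sum_j\chi_j(p)\cos(\lambda\langle\xi_j,p\rangle).$$
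As $\lambda\to\infty$, we have $\nabla\psi^\pm=\nabla\psi+O(1/\lambda)$ and
$$D^2\psi^\pm=H\mp\sum_j\chi_j\cos(\lambda\langle\xi_j,p\rangle)\,\xi_j\xi_j^{\mathsf T}+O(1/\lambda).$$
So $\psi^\pm\in\mathcal S$ for large $\lambda$. Apply (15) to both functions and use $|s+t|+|s-t|\ge2|t|$. Since $|\cos|$ has mean $2/\pi$, letting $\lambda\to\infty$ and then $\eta\to0$ gives
$$\int_B[S(\nabla\psi)]_{D^2\psi}\le\frac\pi2V.\tag{16}$$

**Step 3.** Let $r>\pi V/(2|B|)$. Applying (16) to $\psi(rp)/r$ shows that (4) holds for $M=S$ and $\Omega=r\overline B$. By Proposition 3.1, an $r$-Lipschitz convex function vanishing at $0$ controls $S$. In particular it satisfies (14) for $m_\varepsilon$. Since $r$ is independent of $\varepsilon$, a subsequential limit gives (14) for $m$. ∎

When $m$ is a gradient, Theorem 4.1 gives the following criterion.

**Corollary 4.1.** *A Lipschitz function $g:\mathbb R^n\to\mathbb R$ is a difference of two Lipschitz convex functions if and only if $\nabla g$ agrees almost everywhere with a bounded mapping of finite variation. If $g$ is also $C^1$, the condition is $\operatorname{Var}(\nabla g)<\infty$.*

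**Proof.** Selections of subdifferentials are monotone, which gives necessity. Conversely, (14) for $m=\nabla g$ shows that $\varphi+g$ is convex, and $g=(\varphi+g)-\varphi$. ∎

**Remark 4.1.** Both (13) and (14) involve only the symmetric part of $Dm$, yet they yield control of all of $Dm$ by another convex function. Theorem 4.1 thus contains an inequality of Korn type. The corresponding inequality fails in $L^1$ [16] and, by Example 1.1, in $L^\infty$.

## 5. Convergence results for pseudocontractive multi-valued mappings

Let $T_1,\dots,T_N:\mathbb R^n\to CBC(\mathbb R^n)$ be upper semicontinuous and pseudocontractive. Assume that they have bounded displacement: $\|x-u\|\le L$ whenever $u\in T_ix$. By Lemma 2.1, each $A_i=I-T_i$ is maximal monotone. Let $f$, $X$ and $U_i$ be given by Theorem 3.2.

Divide the positive integers into consecutive blocks whose lengths tend to infinity, and assign the indices $1,\dots,N$ to the blocks cyclically. Let $i(k)$ be the index of the block containing $k$. Choose positive integers $\ell_k$ with $\sum_k2^{-\ell_k/2}<\infty$, for instance $\ell_k=\lceil3\log_2(k+1)\rceil$. Starting from any $p_1\in\mathbb R^n$, define
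$$\begin{cases}q_{k,0}=p_k,\\ q_{k,j+1}=p_k-U_{i(k)}(q_{k,j}),&0\le j\le\ell_k,\\ p_{k+1}=q_{k,\ell_k+1},\\ x_k=X(p_k).\end{cases}\tag{17}$$
With $\ell_k=1$ and $X$ a multiple of the identity, this has the form of the two-step scheme for monotone mappings in [20], without the anchor. Computing a Bregman proximal step [9] by such an inner iteration is an idea of Nemirovski [15].

**Theorem 5.1.** *Under the assumptions above, suppose that $\mathcal F=\bigcap_iF(T_i)$ is nonempty. Then $\{x_k\}$ converges to a point of $\mathcal F$.*

**Proof.** We first estimate the inner iteration by Ćirić's argument for quasi-contractions [6]. Fix $k$, drop it from the notation, and continue the inner iteration indefinitely. Put $d_j=\sup_{r,s\ge j}\Delta(q_r,q_s)$. All $q_r$ lie within distance $L$ of $p$, so $d_0\le4L^2$. For $r,s\ge j$, (10) gives
$$\Delta(q_{r+1},q_{s+1})=\langle U(q_s)-U(q_r),X(q_{r+1})-X(q_{s+1})\rangle\le\tfrac12d_j.$$
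Thus $d_j\le4L^22^{-j}$. Put $y_k=X(q_{k,\ell_k})$ and $u_k=p_k-p_{k+1}$. By (11),
$$u_k\in A_{i(k)}y_k,\qquad\|y_k-x_{k+1}\|\le2L\,2^{-\ell_k/2}.\tag{18}$$

Define
$$V(z,p)=f(z)-f(X(p))-\langle p,z-X(p)\rangle\ge\tfrac12\|z-X(p)\|^2.$$
Direct expansion gives
$$V(z,p_{k+1})=V(z,p_k)-V(x_{k+1},p_k)+\langle u_k,z-x_{k+1}\rangle.$$
If $z\in F(T_{i(k)})$, then $\langle u_k,z-y_k\rangle\le0$. Hence, with the summable errors $e_k=2L^22^{-\ell_k/2}$,
$$V(z,p_{k+1})\le V(z,p_k)-\tfrac12\|x_{k+1}-x_k\|^2+e_k.\tag{19}$$

Taking $z\in\mathcal F$ shows that $V(z,p_k)$ is bounded and $\|x_{k+1}-x_k\|\to0$. Since $X(p)$ maximizes $\langle p,\cdot\rangle-f$, we have $V(z,p)\ge\|p\|+f(z)-\max_{z+\overline B}f$. So $\{p_k\}$ and $\{x_k\}$ are bounded.

Suppose that $k_j\to\infty$ are first indices of blocks assigned to $T_i$, and that $x_{k_j}\to x$. Fix $r\ge1$. For $0\le s<r$, (18) gives $y_{k_j+s}\to x$, and hence $d(u_{k_j+s},A_ix)\to0$. The average of these $r$ vectors is $(p_{k_j}-p_{k_j+r})/r$. As $A_ix$ is convex,
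$$d(0,A_ix)\le\frac2r\sup_k\|p_k\|.$$
Letting $r\to\infty$, we get $x\in F(T_i)$.

Continuity of $f$ and boundedness of $\{p_k\}$ give $V(x,p_{k_j})\to0$. Summing (19) over each of these blocks with $z=x$ shows that the iterates at the beginnings of the following blocks also converge to $x$.

Start with any convergent subsequence of beginnings of $T_1$-blocks, and repeat this argument $N$ times. Its limit $x$ belongs to $\mathcal F$. Now (19) holds with $z=x$ for every $k$, and $V(x,p_k)\to0$ along a subsequence. Therefore $V(x,p_k)\to0$, and $x_k\to x$. ∎

## 6. Dependence on the dimension

Both results of this section come from one construction, which uses oscillations on separated scales in the tradition of [16].

**Lemma 6.1.** *Let $\Gamma$ be a strictly lower triangular $d\times d$ matrix, and let $\kappa,\eta>0$. There is a smooth $v:\mathbb R^d\to\mathbb R^d$ with the following properties.*

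*(i) $\|v\|\le\eta$ and $Dv=\sigma\Gamma\sigma+E$, where $\sigma(x)$ is diagonal, $\|\sigma\|\le1$ and $\|E\|\le1/4$.*

*(ii) Let $\varphi$ be convex on a closed ball of radius $\rho$, with Lipschitz constant less than $\kappa\rho-1$. Then there are an interior point $x$ and a vector $p$ such that $\|Dv(x)\|=\|\Gamma\|$ and, on the ball,*
$$0\le\varphi(y)-\varphi(x)-\langle p,y-x\rangle\le\tfrac{\kappa+1}2\|y-x\|^2.\tag{20}$$

**Proof.** Take a sufficiently thin closed periodic neighbourhood $Y$ of $\frac12\mathbb Z$. There is a smooth $1$-periodic $\beta$ with $\beta''\ge\kappa+1$ on $Y$ and $\beta''\ge-1$ everywhere. Mollify $d(\cdot,\mathbb Z)$ to get a smooth periodic $W$ with $|W'|\le1$, and with $|W'|=1$ off $Y$. Put
$$v_j(x)=W'(x_j/\delta_j)\sum_{i<j}\Gamma_{ji}\,\delta_iW(x_i/\delta_i),\qquad g(x)=\sum_i\delta_i^2\beta(x_i/\delta_i).$$
Then $Dv=\sigma\Gamma\sigma+E$, where $\sigma_{jj}=W'(x_j/\delta_j)$ and $E$ is diagonal with
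$$E_{jj}=\delta_j^{-1}W''(x_j/\delta_j)\sum_{i<j}\Gamma_{ji}\,\delta_iW(x_i/\delta_i).$$
Choosing $\delta_d,\delta_{d-1},\dots,\delta_1$ successively small enough gives (i) and $\|\nabla g\|\le1$.

For (ii), let $x^0$ be the centre of the ball and put $P=\frac\kappa2\|\cdot-x^0\|^2-g$. On the boundary, the outward derivative of $P$ is at least $\kappa\rho-1$. So $\varphi-P$ attains its maximum at an interior point $x$. Convexity of $\varphi$ forces $\partial\varphi(x)=\{\nabla P(x)\}$ and $D^2P(x)\ge0$. Since $D^2P\le(\kappa+1)I$, (20) follows.

Since $D^2P(x)\ge0$, no $x_i/\delta_i$ lies in $Y$. Hence $\sigma(x)$ is orthogonal and $E(x)=0$. ∎

**Theorem 6.1.** *For $n\ge10$, the factor $3n$ in Theorem 3.1 cannot be replaced by a positive number smaller than $(n-9)/4$, even when $C$ is a ball.*

**Proof.** Let all entries of $\Gamma$ below the diagonal be $1$. Then $\Gamma+\Gamma^{\mathsf T}\ge-I$ and $\|\Gamma\|\ge(n-1)/2$. Apply Lemma 6.1 with $d=n$, $\eta=1$ and $\kappa=(n-7)/2$. The mapping $m=I+v$ is monotone and maps $\overline B$ into $2\overline B$. Extend its restriction to $\overline B$ to a maximal monotone $A$ with range in $2\overline B$.

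Suppose that $\varphi$ controls $A$ and has Lipschitz constant less than $(n-9)/2$. Take $x\in B$ as in Lemma 6.1(ii), and let $a,b$ be unit vectors. By mollification, the function $(s,t)\mapsto\varphi(x+sa+tb)$ has Laplacian at least $2\langle Dm(x+sa+tb)a,b\rangle$ near $0$. Its mean on the circle of radius $r$ therefore exceeds $\varphi(x)$ by at least $\frac{r^2}2\langle Dm(x)a,b\rangle+o(r^2)$.

By (20), this excess is at most $(\kappa+1)r^2/2$. Thus $\|Dm(x)\|\le(n-5)/2$. But $\|Dm(x)\|\ge\|\Gamma\|-1\ge(n-3)/2$, a contradiction. ∎

In infinite dimensions the skew part alone can be an obstruction, even when the symmetric part is bounded.

**Theorem 6.2.** *There is a continuous $A:\ell_2\to\ell_2$, bounded on bounded sets, such that*
$$0\le\langle Ax-Ay,x-y\rangle\le\|x-y\|^2\qquad\forall x,y,$$
*and with the following property. On no open ball is there a continuous convex $f$ with a selection $p(x)\in\partial f(x)$ satisfying, for all $x,y,z$ in the ball,*
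$$|\langle Ay-Ax,z-x\rangle|\le\max_{\xi,\zeta\in\{x,y,z\}}\langle p(\xi)-p(\zeta),\xi-\zeta\rangle.\tag{21}$$

**Proof.** We use the unboundedness of triangular truncation [13]. Consider the matrix with $r\times r$ blocks of size two, whose $(i,j)$ block is $J/(2\pi(i-j))$ for $i\ne j$ and $0$ for $i=j$. It is symmetric, and Hilbert's inequality bounds its norm by $1/2$. Testing on vectors with constant blocks shows that the norm of its lower triangular part tends to infinity with $r$. Hence there are strictly lower triangular matrices $\Gamma_k$, of sizes $d_k$, with
$$\|\Gamma_k+\Gamma_k^{\mathsf T}\|\le\tfrac12,\qquad\|\Gamma_k\|>8k+9.$$

Let $v^k$ be given by Lemma 6.1 with $\kappa=k$ and $\eta=2^{-k}$, and put $m^k=\frac12I+v^k$. The symmetric part of $Dm^k$ lies between $0$ and $I$. On $\ell_2=\bigoplus_k\mathbb R^{d_k}$ define $A=\bigoplus_km^k$. The series $\bigoplus_kv^k$ converges uniformly, so $A$ is continuous, is bounded on bounded sets, and satisfies the stated inequalities.

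Suppose that (21) holds. On a smaller closed ball, of radius $\rho$, the function $f$ is Lipschitz. Choose $k$ so that $k\rho-1$ exceeds its Lipschitz constant. Restrict $f$ to the slice through the centre parallel to $\mathbb R^{d_k}$, and take $x$ and $p$ as in Lemma 6.1(ii).

By (20), every subgradient of the restriction at a small distance $t$ from $x$ lies within $2(k+1)t$ of $p$. For unit vectors $a,b\in\mathbb R^{d_k}$, take $y=x+ta$ and $z=x+tb$ in (21). Its right side is at most $8(k+1)t^2$. Letting $t\to0$ gives $\|Dm^k(x)\|\le8(k+1)$. This contradicts $\|Dm^k(x)\|\ge\|\Gamma_k\|-\frac12$. ∎

**Remark 6.1.** For bounded monotone mappings in $\mathbb R^n$, Theorems 3.1 and 3.2 turn a Lipschitz-type hypothesis into a consequence of monotonicity. Theorem 5.1 applies to mappings that really are multi-valued, which Remark 1.1 excludes from Theorem 4.1 of [20]. On the other hand, its convex function and selections are not explicit, and its limit need not be nearest to a prescribed point. Inequality (10) uses symmetrized Bregman distances. We have not determined whether the one-sided relative Lipschitz inequality of [7] can always be achieved.
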